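# The Amortization Gap of Threshold Sparse Autoencoders Persists at Every Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse autoencoders (SAEs) replace the search step of sparse coding by one thresholded linear layer. How much accuracy does this cost, and can a wider dictionary make up for it? We answer both questions for $d$-dimensional Gaussian data and all encoders that gate each latent by a fixed threshold. With $m$ latents, of which $k$ are active on average, we prove that: (*i*) for $\sqrt d\ll k\ll d$, the optimal relative error tends to $1/(1+2R)$, where $R=k\log(m/k)/d$, while sparse coding attains $e^{-2R}$; (*ii*) for $k$ of order $\sqrt d$, a positive error remains at unlimited width, and we determine its limit; and (*iii*) relative error $\varepsilon$ takes $\Theta\big(d/(1+\varepsilon\min\{\log(m/d),\sqrt d\})\big)$ active latents. The lower bounds allow arbitrary decoders. They follow from freezing the activation mask, which turns the autoencoder into a family of linear denoisers.

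## 1 Introduction

Sparse autoencoders are a standard tool for decomposing neural activations into features [Bri+23, Gao+24]. They scale to millions of latents because inference is cheap: a latent fires when a linear function of the input exceeds a threshold. Sparse coding instead searches for the best sparse code of each input, and the difference in accuracy is called the *amortization gap*. This raises a basic question: *how large is the gap, and does it close as the dictionary grows?*

Existing results leave this open. O'Neill et al. [OGK25] prove that a one-layer encoder cannot recover all sparse sources exactly, but they do not quantify the error or its dependence on width. Measured errors appear to level off as width grows [Gao+24, EST25], and dense, Gaussian-like components have been proposed as the cause. Counting arguments [Fle+06, AT08] cannot confirm this, because their bounds vanish as the dictionary grows. Michaud et al. [MGM25] observe that width stops helping when the input norm varies, without proving it.

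Our starting point is an idea from the analysis of diffusion models by Zhang et al. [Zha+25]. They show that on separable clusters the masks of a ReLU denoising autoencoder can be frozen, so that its loss splits into regularized linear autoencoder (LAE) losses. They use this to construct local minimizers. We use it to constrain *every* network, by taking the network's own activation patterns as the clusters. The argument has two parts:

(*i*) **Accurate masks denoise well.** Knowing the mask of a clean input, one can denoise a noisy copy with an error given by the LAE formula.

(*ii*) **Threshold masks are predictable.** The noisy copy already reveals much of the mask, which limits how much the mask can help.

**Summary of contributions.**

- **The exact amortization gap.** We find the asymptotically optimal error of threshold autoencoders on Gaussian data, with correlated or uncorrelated coordinates.
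- **A limit that width cannot remove.** We determine the error at unlimited width, and the required sparsity up to universal constants for all dimensions, widths $m\ge2d$ and errors $\varepsilon\le1/2$.
- **Consequences for SAE scaling.** We obtain an irreducible error for any data with a Gaussian component, a scaling exponent for power-law spectra, and a linear sparsity barrier under radial variation.

## 2 Problem Setup

Logarithms are natural, and $c,C$ denote positive universal constants. We write $N$ for a standard normal variable, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$.

### 2.1 A Rate–Distortion Perspective of Sparse Autoencoders

An encoder of width $m$ has weights $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$ and thresholds $b\in\mathbb R^m$. Its representation and its *mask* are
$$h(x)=[W^\top x-b]_+,\qquad S(x)=\{j: w_j^\top x>b_j\}.$$
The *sparsity* and *distortion* of an autoencoder $f$ are
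$$k(f)=\mathbb E|S(x)|,\qquad D(f)=\tfrac1d\,\mathbb E\|x-f(x)\|^2 .$$

### 2.2 Our Theoretical Framework

**Data assumptions.** Unless stated otherwise, $x\sim\mathcal N(0,I_d)$. Section 3.1 allows correlations, and Section 4 treats mixtures.

**Model parameterization.** A *threshold autoencoder* is a map
$$f(x)=g(h(x))+\sum_{j\in S(x)}c_j(x)\,a_j, \tag{1}$$
where $a_j\in\mathbb R^d$, and $g:\mathbb R^m\to\mathbb R^d$ and $c_j:\mathbb R^d\to\mathbb R$ are arbitrary Borel functions.

This class contains ReLU, Gated and JumpReLU SAEs [Bri+23, Raj+24a, Raj+24b], and BatchTopK SAEs with their inference-time threshold [BLN24]. It also allows decoders of any depth, and any refitting of the active coefficients. We call an SAE *plain* if it consists of an affine layer, a coordinatewise activation and an affine decoder. The class (1) is closed under affine maps of the input and the output, including maps that change the dimension.

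**Objective.** Let $D^\star(m,k)$ be the infimum of $D(f)$ over width at most $m$ and sparsity at most $k$. Let $k^\star(m,\varepsilon)$ be the infimum of $k(f)$ over width at most $m$ and distortion at most $\varepsilon$. The value $m=\infty$ allows any finite width. Lower bounds on these quantities apply to every training method.

## 3 Main Theorems

> **Three Laws for Threshold Autoencoders**
>
> - **Moderate width (Section 3.1).** The error decays inversely with the rate. Sparse coding achieves exponential decay.
> - **Unlimited width (Section 3.2).** Explaining a fixed share of the variance takes order $\sqrt d$ active latents. Sparse coding needs one.
> - **Arbitrary width (Section 3.3).** One formula covers dense codes, sparse codes and the saturation of width.

The lower bounds in all three come from one inequality. It involves the following measure of how selective the active latents are.

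**Definition 3.1 (Threshold energy).** Put $t_j=[b_j]_+/\|w_j\|$, with $t_j=0$ if $w_j=0$. For an event $G$ determined by $x$ with probability $p_G>0$, let
$$\tau_G=\mathbb E\Big[\sum_{j\in S(x)}t_j^2\ \Big|\ G\Big].$$

**Theorem 3.2 (Denoising inequality).** *Let $f$ be a threshold autoencoder with sparsity at most $k$. Let $e=x-f(x)$, and suppose $M=\mathbb E[ee^\top\mid G]$ is finite. Then for every $\sigma\in(0,1]$,*
$$\operatorname{tr}\big[(I-M)(M+\sigma^2I)^{-1}\big]\le\Big(\sqrt{\tau_G}+\frac4\sigma\sqrt{\frac{k}{p_G}}\Big)^2+\frac{2}{\sigma^2}\log\frac1{p_G}+\sqrt{\frac{2d(1-p_G)}{p_G}}. \tag{2}$$

**Remarks.** See Appendix A.1 for the proof. The noise level $\sigma$ is a free parameter of the analysis, and the width does not appear. Taking $G=\mathbb R^d$ removes the last two terms and yields the moderate-width law. Restricting $\|x\|$ through $G$ yields bounds for every width.

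### 3.1 Case 1: The Exact Gap at Moderate Width

**Corollary 3.3 (Sparsity–distortion function).** *Let $x\sim\mathcal N(0,\Sigma)$, with eigenvalues $\lambda_i$ in a fixed compact subset of $(0,\infty)$. Suppose that $d\to\infty$, $k/\sqrt d\to\infty$, $k/d\to0$ and $k\log(m/k)/d\to R\in(0,\infty)$. Then $D^\star(m,k)=\mathcal D(R)+o(1)$, where*
$$\mathcal D(R)=\min\Big\{\frac1d\sum_{i=1}^d\frac{\lambda_i}{1+2R_i}\ :\ R_i\ge0,\ \frac1d\sum_iR_i=R\Big\}.$$
*Plain JumpReLU SAEs attain $\mathcal D(R)+o(1)$, and plain ReLU SAEs attain $\mathcal D(R/2)+o(1)$. For $\Sigma=I$,*
$$D^\star(m,k)\to\frac1{1+2R},$$
*while sparse coding with $m$ atoms and at most $k$ nonzero coefficients attains $e^{-2R}+o(1)$.*

**Remarks.** The proof is in Appendix A.3.

- **The gap changes the exponent of the width.** Relative error $0.1$ requires $R=4.5$ with thresholds, while $R\approx1.15$ suffices for sparse coding. At equal sparsity, $m/k$ must be raised to a power of about $3.9$.
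- **The loss comes from selecting the latents.** A linear decoder already attains the optimum. Deep decoders and refitted coefficients give no asymptotic gain.

### 3.2 Case 2: An Error Floor at Unlimited Width

**Corollary 3.4 (Infinite-width limit).** *For fixed $\kappa>0$,*
$$\lim_{d\to\infty}D^\star\big(\infty,\kappa\sqrt{d/2}\big)=\mathcal F(\kappa):=\inf_\nu\ \mathbb E\,\frac1{1+r_\nu(N)},\qquad r_\nu(z)=\int\theta\,e^{\theta z-\theta^2/2}\,\nu(d\theta),$$
*where $\nu$ ranges over positive measures on $(0,\infty)$ of mass at most $\kappa$. Moreover,*
$$\frac1{2(1+\kappa)}\le\mathcal F(\kappa)\le\frac{\sqrt{2e}}{\kappa},\qquad \lim_{\kappa\to0}\mathcal F(\kappa)=1 .$$

**Remarks.** The proof is in Appendix A.4.

- **Very sparse codes explain nothing.** With $k=o(\sqrt d)$, the explained share of the variance tends to zero at any width.
- **The cause is the fluctuation of the norm.** Conditioning on latent $j$ firing raises $\|x\|^2$ by about $t_j^2$, while $\|x\|^2$ has standard deviation $\sqrt{2d}$. A latent with $t_j^2\gg\sqrt d$ therefore fires almost only on inputs of atypically large norm.

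### 3.3 Case 3: A Uniform Law at Arbitrary Width

**Corollary 3.5 (Required sparsity).** *Let $d\ge1$, $2d\le m\le\infty$ and $0<\varepsilon\le1/2$. Put $L=\min\{\log(m/d),\sqrt d\}$. Then*
$$\frac1{360}\cdot\frac d{1+\varepsilon L}\ \le\ k^\star(m,\varepsilon)\ \le\ C\,\frac d{1+\varepsilon L}.$$
*Plain ReLU SAEs attain the upper bound with an extra factor $\log^2(2/\varepsilon)$.*

Thus a dense code is optimal up to a constant when $\varepsilon\le1/L$. Widths beyond $de^{\sqrt d}$ gain at most a constant factor. The proof is in Appendix A.5.

## 4 Implications for Irreducible Error and Feature Manifolds

The results of this section hold at every width. Their proofs are in Appendix A.6.

### 4.1 Irreducible Error from Dense Components

**Corollary 4.1.** *Let $x=x_0+\Sigma^{1/2}z$, where $z\sim\mathcal N(0,I_d)$ is independent of the random pair $(x_0,\Sigma)$. Suppose that $\Sigma$ almost surely has $n$ eigenvalues that are at least $\lambda>0$. If $0<k\le n/1440$, every threshold autoencoder of sparsity at most $k$ satisfies*
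$$\mathbb E\|x-f(x)\|^2\ge c\,\lambda n\min\{1,\sqrt n/k\}.$$

The law of $x_0$ is arbitrary, so this covers Gaussian mixtures and sparse features with Gaussian noise. For threshold encoders, a dense component is therefore enough to produce an error floor.

**Corollary 4.2.** *Let $x$ be Gaussian with covariance eigenvalues $i^{-\alpha}$, for fixed $\alpha>1$. As $k\to\infty$ with $d\ge k^2$, the infimum of $\mathbb E\|x-f(x)\|^2$ at sparsity $k$ and unlimited width is*
$$k^{-\min\{2\alpha-2,\ \alpha-1/2\}+o(1)}.$$
*Plain ReLU SAEs attain this rate.*

PCA with $k$ components has exponent $\alpha-1$. Unlimited width doubles that exponent for $\alpha\le3/2$, and adds $1/2$ to it for larger $\alpha$.

### 4.2 Radial Variation Prevents Sparse Tiling

**Corollary 4.3.** *Let $x=\varrho z$, where $z\sim\mathcal N(0,I_d)$ is independent of $\varrho>0$. Suppose $\varrho$ has a fixed atomless law with finite second moment. As $d\to\infty$, threshold autoencoders with sparsity $o(d)$ satisfy*
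$$\mathbb E\|x-f(x)\|^2\ge(1-o(1))\,\mathbb E\|x\|^2 .$$

This is a high-dimensional counterpart of the plateau observed in [MGM25]. When the intensity of a feature varies, explaining a fixed share of its variance takes order $d$ active latents, as a basis does.

## 5 Related Works

### 5.1 Limits of Sparse Autoencoders

The closest result is the qualitative gap of [OGK25]. Sparse coding and SAEs are also compared in [Bar+26]. The frontier between active latents and squared error is formulated in [MML26], which relates it to polysemanticity. We know of no earlier determination of this frontier for Gaussian data, or of the $\sqrt d$ barrier at unlimited width.

### 5.2 Autoencoders and Lossy Compression

The reduction to LAEs by frozen masks is taken from [Zha+25], and regularized LAEs are analyzed in [Kun+19]. Shevchenko et al. [She+23] find optimal errors for one-bit autoencoders with linear decoders and width proportional to $d$. Our bounds constrain activity instead, and allow any width and decoder. Random threshold codes like those in our constructions are studied in [DT20]. Inverse-rate decay also occurs in the Gaussian CEO problem [VB97], where the encoders see independent noise. Here every latent sees the clean input.

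### 5.3 Gaussian Geometry and Converse Techniques

An auxiliary noisy copy of the source appears in Ozarow's converse for multiple descriptions [Oza80]. Our change of measure is the standard Donsker–Varadhan argument. The threshold scale $d^{1/4}$, and its origin in norm fluctuations, are known from the Gaussian surface area of convex sets [Bal93, Naz03]. The plain ReLU construction uses Richardson extrapolation at Chebyshev nodes.

## 6 Discussion

On Gaussian data, width does not close the amortization gap of threshold encoders. At moderate width, thresholding turns an exponential decay of the error into an inverse one. At unlimited width, a floor remains unless $k\gg\sqrt d$.

> **Final Remarks on Scope**
>
> The class (1) excludes per-sample TopK selection and input normalization. TopK does escape the floor. Selecting the largest score $a_j^\top x-\|a_j\|^2/2$ is vector quantization, whose error tends to zero with one active latent as $m\to\infty$. Whether TopK obeys Corollary 3.3 at polynomial width remains open.
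>
> The sharp upper bounds in Corollaries 3.4 and 3.5 use an output gain that depends on $\|x\|$. For plain ReLU SAEs we determine the required sparsity only up to the stated logarithmic factor.

## A Deferred Proofs

We use the standard Mills ratio bounds
$$v\le\phi(v)/\bar\Phi(v)\le v+\min\{1,1/v\},\qquad v>0. \tag{3}$$
The function $\psi(v)=(1-v)/(v+\sigma^2)$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality, the left side of (2) satisfies
$$\operatorname{tr}\psi(M)\ge\sum_i\psi(M_{ii})\ge d\,\psi(\operatorname{tr}M/d). \tag{4}$$
Also, $\psi(v)\le r$ with $r\ge0$ implies $v\ge1/(1+r)-\sigma^2$.

### A.1 Proof of Theorem 3.2

**(0) Idea.** We build one denoiser for each frozen mask. Its advantage over the Bayes denoiser is bounded by the cost of guessing the mask from the noisy input.

Let $y=x+\sigma\xi$, with $\xi\sim\mathcal N(0,I_d)$ independent of $x$. Put $\eta^2=\sigma^2/(1+\sigma^2)$ and $\mu=y/(1+\sigma^2)$. Given $y$, we have $x\sim\mathcal N(\mu,\eta^2I)$. Moreover,
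$$x-\mu=\eta^2x-\eta\sqrt{1-\eta^2}\,\xi. \tag{5}$$

**(1) Frozen masks give an LAE loss.** Set $K=(M+\sigma^2I)^{-1}$ and $A=MK=I-\sigma^2K$. For $T\subseteq[m]$, let $h_T(x)$ have entries $w_j^\top x-b_j$ for $j\in T$ and zero otherwise. Let $\Pi_T$ be the orthogonal projector onto the orthogonal complement of $\operatorname{span}\{w_j,Ka_j:j\in T\}$. Define
$$\hat x_T(x,y)=y-\sigma^2\,\Pi_TK\big(y-g(h_T(x))\big).$$

For the true mask $S=S(x)$ we have $h_S(x)=h(x)$ and $\Pi_SKg(h(x))=\Pi_SKf(x)$. Since $y-f(x)=e+\sigma\xi$,
$$x-\hat x_S=\Pi_S(I-A)e-\sigma\Pi_SA\xi-\sigma(I-\Pi_S)\xi .$$
The rank of $I-\Pi_S$ is at most $2|S|$, so
$$\mathbb E_\xi\|x-\hat x_S\|^2\le\|(I-A)e\|^2+\sigma^2\|A\|_F^2+2\sigma^2|S| .$$
The first two terms form the denoising LAE loss of $A$ on the residual $e$. Their mean given $G$ is
$$\sigma^4\operatorname{tr}(MK^2)+\sigma^2\operatorname{tr}(M^2K^2)=\sigma^2\operatorname{tr}(MK).$$

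Put $\delta_G=\sqrt{2d(1-p_G)/p_G}$. Since $\operatorname{Var}\|x\|^2=2d$, Cauchy–Schwarz gives $|\mathbb E[\|x\|^2\mid G]-d|\le\delta_G$. By (5),
$$\eta^{-2}\,\mathbb E[\|x-\mu\|^2\mid G]\ge d-\sigma^2\delta_G .$$
Let $\Delta=(\|x-\mu\|^2-\|x-\hat x_S\|^2)/\eta^2$. We have $\mathbb E[|S|\mid G]\le k/p_G$, $\sigma^2/\eta^2=1+\sigma^2\le2$, and $d-(1+\sigma^2)\operatorname{tr}(MK)=\sigma^2\operatorname{tr}[(I-M)K]$. Therefore
$$\mathbb E[\Delta\mid G]\ge\sigma^2\operatorname{tr}[(I-M)K]-4k/p_G-\sigma^2\delta_G. \tag{6}$$

**(2) Change of measure.** Let $\varphi_\eta$ be the density of $\mathcal N(0,\eta^2I_d)$. Fix $T$ and $y$, and let $V=\operatorname{span}\{w_j:j\in T\}$. The $V$-component of $\hat x_T$ equals that of $y$. Its $V^\perp$-component depends on $x$ only through the $V$-component of $x$. Integrating over $V^\perp$ and then over $V$ gives
$$\int\varphi_\eta\big(x-\hat x_T(x,y)\big)\,dx=1 .$$

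Let $q_j=\mathbb P(j\in S\mid y)$ and $Q(T\mid y)=\prod_{j\in T}q_j\prod_{j\notin T}(1-q_j)$. These weights sum to one over $T$, so
$$\Lambda=\sum_TQ(T\mid y)\,\frac{\varphi_\eta(x-\hat x_T)}{\varphi_\eta(x-\mu)}$$
has mean one. Keeping only $T=S$ gives $\Lambda\ge Q(S\mid y)e^{\Delta/2}$. As $\mathbb E[\Lambda\mid G]\le1/p_G$, Jensen's inequality yields
$$\mathbb E[\Delta\mid G]\le2\log\frac1{p_G}+2\,\mathbb E\Big[\log\frac1{Q(S\mid y)}\ \Big|\ G\Big]. \tag{7}$$

**(3) Inactive latents.** For each $j$,
$$\mathbb E\Big[1_{j\notin S}\log\frac1{1-q_j}\Big]=\mathbb E\Big[(1-q_j)\log\frac1{1-q_j}\Big]\le\mathbb Eq_j .$$
The integrands are nonnegative. So inactive latents contribute at most $k/p_G$ to the last expectation in (7).

**(4) Active latents.** A latent with $w_j=0$ contributes nothing. Otherwise rescale so that $\|w_j\|=1$. Then $q_j=\Phi(U_j)$ with $U_j=(w_j^\top\mu-b_j)/\eta$. If $w_j^\top x>b_j$, then (5) gives
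$$U_j\ge-\eta b_j+\sqrt{1-\eta^2}\,w_j^\top\xi\ge-\sigma t_j-[-w_j^\top\xi]_+ .$$
Integrating (3) shows that, for $v\ge0$,
$$-\log\bar\Phi(v)\le\log2+v+v^2/2\le(v+1.2)^2/2 .$$
The $L^2$ norm of $[-w_j^\top\xi]_+$ is $1/\sqrt2$. Minkowski's inequality thus gives $\mathbb E_\xi\log(1/q_j)\le(\sigma t_j+2)^2/2$ whenever $j\in S(x)$. Summing, applying Minkowski again, and adding step (3),
$$2\,\mathbb E\Big[\log\frac1{Q(S\mid y)}\ \Big|\ G\Big]\le\Big(\sigma\sqrt{\tau_G}+2\sqrt{k/p_G}\Big)^2+2k/p_G .$$

Combine this with (6) and (7), use $(a+2b)^2+6b^2\le(a+4b)^2$ for $a,b\ge0$, and divide by $\sigma^2$. ∎

### A.2 Two Auxiliary Lemmas

Write $p_j=\mathbb P(j\in S)$, $Z=(\|x\|^2-d)/\sqrt{2d}$ and $\theta_j=t_j^2/\sqrt{2d}$.

**Lemma A.1 (Bounds on threshold energy).**

*(a) If $f$ has width at most $m$ and sparsity at most $k\le m/e$, then $\tau_{\mathbb R^d}\le2k\log(m/k)$.*

*(b) Let $t_j>0$. Given $j\in S$, the law of $Z-\theta_j$ tends to that of $N$ in Kolmogorov distance as $d\to\infty$, uniformly in $t_j$. For every $d$ and $z<\theta_j$,*
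$$\mathbb P(Z\le z\mid j\in S)\le(\theta_j-z)^{-2}.$$

*Proof.* (a) Since $p_j\le e^{-t_j^2/2}$, we have $\sum_jp_jt_j^2\le2\sum_jp_j\log(1/p_j)$. Now use concavity and the monotonicity of $k\log(m/k)$ on $(0,m/e]$.

(b) Take $\|w_j\|=1$. Given $j\in S$,
$$Z-\theta_j=\frac{\chi^2_{d-1}-d}{\sqrt{2d}}+\frac{(w_j^\top x)^2-t_j^2}{\sqrt{2d}} .$$
The second numerator is nonnegative, with mean $1+t_j\phi(t_j)/\bar\Phi(t_j)-t_j^2\le2$ by (3). The first fraction has a law independent of $t_j$, converges in law to $N$, and has second moment at most one. Both claims follow, using Markov's inequality. ∎

For the constructions, fix $t\ge1$ and weights $\omega_i\in[0,\Omega]$ with $\sum_i\omega_i=d$. Draw $w_1,\dots,w_n$ independently from $\mathcal N(0,\operatorname{diag}(\omega)/d)$. A *random layer* is the map
$$u(x)=\frac d{n\phi(t)}\sum_{j=1}^nw_j\,1\{w_j^\top x>t\}.$$
Put
$$r=\frac{nt\phi(t)}d,\qquad s^2=\frac1d\sum_i\omega_ix_i^2,\qquad \gamma=\frac1s\,e^{t^2(1-s^{-2})/2},\qquad Y=\sqrt d\,|s^2-1| .$$

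**Lemma A.2 (Random layers).**

*(a) For fixed $x$ with $s>0$,*
$$\mathbb E_Wu_i=\omega_i\gamma x_i,\qquad \operatorname{Var}_Wu_i\le\frac{\omega_i\gamma}r\Big(s^2+\frac{t^2\omega_ix_i^2}{ds^2}\Big),\qquad \mathbb E_W|S|\le\frac{rd}{t^2}\,s^2\gamma .$$
*If $\omega\equiv1$, the total variance is at most $(d\gamma/r)(s^2+t^2/d)$.*

*(b) We have $\gamma\le1$ when $s\le1$. If $t^2\le\beta\sqrt d$, then each fixed moment of $s$, $e^Y$, $\gamma$ and $\gamma^{-1}1\{s^2\ge1/2\}$ is bounded for all sufficiently large $d$. The bound and the required $d$ depend only on the order, $\beta$ and $\Omega$.*

*Proof.* (a) Write $w^\top x=sN$. Then $w_i=\omega_ix_iN/(ds)+w_i'$, where $w_i'$ is centered, independent of $N$, and has variance at most $\omega_i/d$. With $v=t/s$, use $\mathbb E[N;N>v]=\phi(v)$ and $\mathbb E[N^2;N>v]=\bar\Phi(v)+v\phi(v)$ to get
$$\mathbb E[w_i;N>v]=\frac{\omega_ix_i}{ds}\phi(v),\qquad \mathbb E[w_i^2;N>v]=\frac{\omega_i}d\bar\Phi(v)+\frac{\omega_i^2x_i^2}{d^2s^2}\,v\phi(v).$$
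The claims follow from $\bar\Phi(v)\le\phi(v)/v$ and $\phi(v)=s\gamma\phi(t)$.

(b) Since $s^{-1}e^{(1-s^{-2})/2}\le1$, we have $\gamma\le e^{(t^2-1)(1-s^{-2})/2}$. This is at most one for $s\le1$, and always at most $e^{\beta Y}$. For $s^2\ge1/2$ we also have $1/\gamma\le se^{\beta Y}$. Finally, $\mathbb Ee^{a(N^2-1)}\le e^{2a^2}$ for $|a|\le1/4$. Hence $\mathbb Ee^{aY}\le2e^{2a^2\Omega}$ for any $a>0$ once $d\ge16a^2\Omega^2$. ∎

Two further facts will be used.

**Fixing the weights.** The sparsity of a network made of independent random layers is a sum of independent $[0,1]$-valued variables. Suppose its mean is at most $(1-\delta)k$, with $\delta>0$ fixed and $k\to\infty$. By Chebyshev's inequality it exceeds $k$ with probability $o(1)$. So some realization has sparsity at most $k$ and distortion at most $1+o(1)$ times the mean distortion.

**Realizing steps.** As $\delta\downarrow0$, the step $1\{w^\top x>t\}$ is the $L^2$ limit of a JumpReLU unit with preactivation $1+\delta w^\top x$ and threshold $1+\delta t$. That unit has the same mask. The step is also the $L^2$ limit of $([w^\top x-t]_+-[w^\top x-t-\delta]_+)/\delta$, which at most doubles the width and the sparsity.

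### A.3 Proof of Corollary 3.3

Whiten the input and output in the eigenbasis of $\Sigma$. The distortion becomes $\frac1d\sum_i\lambda_iM_{ii}$. Note that $\mathcal D$ is nonincreasing and Lipschitz with constant $2\max_i\lambda_i$.

**(1) Lower bound.** We may assume $M_{ii}\le1$, since otherwise setting output $i$ to zero lowers the distortion. Apply (2), (4) and Lemma A.1(a) with $G=\mathbb R^d$ and $\sigma^4=k/d$. The numbers $R_i=\psi(M_{ii})/2$ are nonnegative and have average at most $R+o(1)$. Since $M_{ii}\ge1/(1+2R_i)-\sigma^2$, the distortion is at least $\mathcal D(R)-o(1)$.

**(2) Upper bound.** The optimal allocation satisfies $1+2R_i=\max\{1,\vartheta\sqrt{\lambda_i}\}$ for a multiplier $\vartheta$. As $\min_iR_i\le R$, the weights $\omega_i=R_i/R$ are bounded.

Fix $\delta\in(0,1)$ and take a random layer with $n=m$ and $m\phi(t)/t=(1-\delta)k$. Then $t^2\sim2\log(m/k)=o(\sqrt d)$ and $r\to2(1-\delta)R$. By Lemma A.2(b), $s$ and $\gamma$ tend to one in every $L^p$, $p<\infty$. The mean sparsity is thus at most $(1-\delta+o(1))k$.

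Set $f_i=ru_i/(1+r\omega_i)$. By Lemma A.2(a), squared bias and variance give a mean distortion of at most
$$\frac1d\sum_i\lambda_i\Big[\frac1{(1+r\omega_i)^2}+\frac{r\omega_i}{(1+r\omega_i)^2}\Big]+o(1)=\frac1d\sum_i\frac{\lambda_i}{1+2(1-\delta)R_i}+o(1).$$
Here the variance terms containing $t^2$ contribute $O(t^2/d)$, because $\sum_i\omega_ix_i^2/(ds^2)=1$. Fix the weights, realize the steps, and let $\delta\to0$. For ReLU, start from budgets $\lfloor m/2\rfloor$ and $k/2$.

**(3) Sparse coding.** Split the coordinates into $\lfloor k\rfloor$ nearly equal blocks, and give each block $\lfloor m/k\rfloor$ atoms. The block length tends to infinity and the rate per coordinate tends to $R$. By Shannon's theorem [CT06], codebooks of rate $R$ for a standard Gaussian source achieve distortion $e^{-2R}+o(1)$. Use the nearest atom in each block. ∎

### A.4 Proof of Corollary 3.4

**(1) Lower bound.** Take autoencoders with sparsity at most $\kappa\sqrt{d/2}$ and finite distortion. Pass to a subsequence on which the distortions tend to their lower limit. The measures
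$$\nu_d=\sqrt{2/d}\sum_{j:\,t_j>0}p_j\,\delta_{\theta_j}$$
have mass at most $\kappa$. Along a further subsequence they converge vaguely on $(0,\infty)$ to a measure $\nu$ of mass at most $\kappa$.

Let $G=\{Z\in J\}$ for a bounded interval $J$ of positive length. Then $p_G\to\mathbb P(N\in J)$, and
$$\frac{p_G\tau_G}d=\sqrt{2/d}\sum_{j:\,t_j>0}p_j\,\theta_j\,\mathbb P(Z\in J\mid j\in S).$$
By Lemma A.1(b), $\theta_j\mathbb P(Z\in J\mid j\in S)$ differs from $\theta_j\mathbb P(\theta_j+N\in J)$ by $o(1)$, uniformly in $\theta_j$. Indeed, the Kolmogorov bound handles bounded $\theta_j$, and the tail bound handles large $\theta_j$.

The function $\theta\,\mathbb P(\theta+N\in J)=\mathbb E[\theta e^{\theta N-\theta^2/2};N\in J]$ is continuous and vanishes at $0$ and $\infty$. Hence
$$\tau_G/d\to r_J:=\mathbb E[r_\nu(N)\mid N\in J].$$
Apply (2) and (4) with $\sigma=d^{-1/8}$. The right side of (2) is $d(r_J+o(1))$, so the distortion given $G$ is at least $1/(1+r_J)-o(1)$.

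Sum these bounds, with weights $p_G$, over a partition of $[-z,z]$. Refine the partition, using the continuity of $r_\nu$, and let $z\to\infty$. The limiting distortion is at least $\mathbb E[1/(1+r_\nu(N))]\ge\mathcal F(\kappa)$.

**(2) Upper bound.** For each $z$, the integrand defining $r_\nu(z)$ is bounded and continuous in $\theta$. By weak approximation and dominated convergence, it suffices to treat finitely supported $\nu=\sum_l\nu_l\delta_{\theta_l}$ of mass less than $\kappa$.

Take independent random layers $u^{(l)}$ with $\omega\equiv1$, $t_l^2=\theta_l\sqrt{2d}$ and $r_l\to\nu_l\theta_le^{-\theta_l^2/2}$. Since $s^2=1+\sqrt{2/d}\,Z$, the gains $\gamma_l$ converge jointly in law to $e^{\theta_lN}$. Their moments are bounded by Lemma A.2(b). The mean sparsity is therefore at most
$$\sum_l\frac{r_ld}{t_l^2}\,\mathbb E[s^2\gamma_l]=\sqrt{d/2}\,\Big(\sum_l\nu_l+o(1)\Big).$$

Put $\bar r(x)=\sum_lr_l\gamma_l$ and $f=\sum_lr_lu^{(l)}/(1+\bar r)$, which has the form (1). Lemma A.2(a) gives
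$$\frac1d\,\mathbb E_W\|x-f(x)\|^2\le\frac{s^2+\max_lt_l^2/d}{1+\bar r(x)} .$$
The mean of the right side tends to $\mathbb E[1/(1+r_\nu(N))]$. Now fix the weights.

**(3) Bounds on $\mathcal F$.** For $z\le0$ we have $r_\nu(z)\le\kappa$, which gives the lower bound. The choice $\nu=\kappa\delta_{1/\sqrt2}$ has $\mathbb E[1/r_\nu(N)]=\sqrt{2e}/\kappa$. Finally, $r_\nu(z)\le\kappa\sup_{\theta>0}\theta e^{\theta z-\theta^2/2}$, so dominated convergence gives $\mathcal F(\kappa)\to1$ as $\kappa\to0$. ∎

### A.5 Proof of Corollary 3.5

In steps (1)–(3), let $D(f)\le\varepsilon$ and $k=k(f)$.

**(1) Small dimensions.** The mask is nonempty with probability at most $k$. When it is empty, $f$ equals the constant $v=g(0)$. Since $\mathbb E\|x-v\|^4\le3(\mathbb E\|x-v\|^2)^2$ and $\mathbb E\|x-v\|^2\ge d$, Cauchy–Schwarz gives $D(f)\ge1-\sqrt{3k}$. Thus $k\ge1/12$, which proves the lower bound for $d<25$.

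**(2) The bound with $\log(m/d)$.** We may assume $m<\infty$ and $k\le d/100$. Take $G=\mathbb R^d$ and $\sigma^2=\varepsilon$. By (2), (4) and Lemma A.1(a),
$$\frac d{4\varepsilon}\le4k\log\frac mk+\frac{32k}\varepsilon .$$
Hence $d\le16\varepsilon k\log(m/d)+8k\log(d/k)+128k$. The middle term is at most $d/2$, so
$$k\ge\frac d{256\,(1+\varepsilon\log(m/d))}.$$

**(3) The bound with $\sqrt d$.** Let $d\ge25$ and $G=\{Z\le3\}$. Cantelli's inequality gives $p_G\ge0.9$. Lemma A.1(b) gives $\theta_j\,\mathbb P(G\mid j\in S)\le4$, so $\tau_G\le7k\sqrt d$. Also $\operatorname{tr}M/d\le10\varepsilon/9$. With $\sigma^2=\varepsilon$, inequalities (2) and (4) yield
$$\frac d{5\varepsilon}\le14k\sqrt d+\frac{36k}\varepsilon+\frac{\sqrt d}{2\varepsilon}.$$
Since $\sqrt d/2\le d/10$, we get $k\ge d/(360(1+\varepsilon\sqrt d))$. This completes the lower bound.

**(4) Upper bound.** We choose a large constant $C_1$, and then a larger constant $C_0$. If $\varepsilon L\le C_0$, use $x=[x]_+-[-x]_+$, which has width $2d$, sparsity $d$ and no error.

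Otherwise $\sqrt d\ge L>C_0/\varepsilon$, so Lemma A.2(b) applies with universal constants. Put $r_*=C_1/\varepsilon$. Take a random layer with $\omega\equiv1$, $t^2=L$ and $n=\lceil r_*d/(t\phi(t))\rceil$. Then $r_*\le r\le r_*+1/d$, and
$$n\le1+3r_*de^{L/2}\le de^L\le m .$$

Set $f=u/\gamma$ if $s^2\ge1/2$, and $f=0$ otherwise. The latter event has probability at most $8/d$ by Chebyshev's inequality. By Lemma A.2, the mean distortion is at most $C/r_*+8/d\le\varepsilon/4$, and the mean sparsity is at most $Cr_*d/L$. By Markov's inequality, some realization has distortion at most $\varepsilon$ and at most twice that sparsity.

**(5) Plain ReLU networks.** We cancel the gain $\gamma$ by extrapolation. Again assume $\varepsilon L>C_0$. Put $q=\lceil\log_2r_*\rceil\ge2$ and $a=q^{-2}$. Let
$$P(v)=T_q\Big(\frac{1+a-2v}{1-a}\Big),$$
where $T_q$ is the Chebyshev polynomial. There are nodes $a=v_0<\dots<v_q=1$ with $P(v_i)=(-1)^i$. The Lagrange weights $\ell_i=\prod_{j\ne i}v_j/(v_j-v_i)$ for evaluation at zero have signs $(-1)^i$. Hence
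$$\sum_i\ell_iv_i^p=1\{p=0\}\quad(0\le p\le q),\qquad \sum_i|\ell_i|=P(0)\le\Big(\frac{q+1}{q-1}\Big)^q\le9 .$$

Take independent random layers with $\omega\equiv1$, $t_i^2=v_iL\ge1$ and $n_i=\lceil|\ell_i|r_*d/(t_i\phi(t_i))\rceil$. Set $f=\sum_i\ell_iu^{(i)}$. Its width is at most $q+1+27r_*de^{L/2}\le m/2$. By Lemma A.2, its mean sparsity is at most $Cr_*q^2d/L$, and its variance adds at most $C/r_*$ to the mean distortion.

For the bias, $\mathbb E_Wf=\Gamma x$, where
$$\Gamma=\sum_i\ell_i\gamma_i=\frac1s\sum_i\ell_ie^{v_i\zeta},\qquad \zeta=\frac L2(1-s^{-2}).$$
If $s^2\ge1/2$, then $|\zeta|\le Y$, and Taylor expansion gives
$$|s\Gamma-1|\le9\sum_{p>q}\frac{Y^p}{p!}\le9\cdot2^{-q}e^{2Y}.$$
If $s^2<1/2$, then $|\Gamma|\le9$. The squared bias divided by $d$ is $(s\Gamma-s)^2$, and $\mathbb E(s-1)^2\le2/d$. So the mean distortion is at most $C(1/r_*+4^{-q}+1/d)\le\varepsilon/8$.

By Markov's inequality, some realization has distortion at most $\varepsilon/2$ and at most twice the mean sparsity. Realize each step by two ReLUs, and note that $q\le C\log(2/\varepsilon)$. ∎

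### A.6 Proofs of Corollaries 4.1–4.3

**Corollary 4.1.** Condition on $(x_0,\Sigma)$ and on the component of $z$ orthogonal to the top $n$ eigenvectors of $\Sigma$. The input is then an affine function of a standard Gaussian vector in $\mathbb R^n$. Projecting the output onto these eigenvectors and whitening it gives a threshold autoencoder on $\mathbb R^n$. If its distortion is $\varepsilon'$, the conditional error of $f$ is at least $\lambda n\varepsilon'$.

With probability at least $1/2$, the conditional sparsity is at most $2k$. On that event, either $\varepsilon'>1/2$, or Corollary 3.5 gives
$$\varepsilon'\sqrt n\ge\frac n{720k}-1\ge\frac n{1440k}.$$
Averaging proves the claim. ∎

**Corollary 4.2.** Apply Corollary 4.1 with $\lambda=n^{-\alpha}$, first for $n=\lceil1440k\rceil$ and then for $n=\lfloor k^2\rfloor$. This gives lower bounds of order $k^{1/2-\alpha}$ and $k^{2-2\alpha}$.

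For the upper bound, work in the eigenbasis and let $k_0\le k$ be a power of two. Copy the first $k_0$ coordinates exactly. For $n=k_0,2k_0,\dots,k_0^2/2$, encode the whitened block $(n,2n]$ by the plain ReLU network of Corollary 3.5, with $\varepsilon=\sqrt n/(2k_0)$.

Each block has sparsity $O(k_0\log^2k_0)$ and error at most
$$n^{3/2-\alpha}/k_0\le\max\{k_0^{1/2-\alpha},k_0^{2-2\alpha}\}.$$
Replacing the remaining coordinates by their means costs at most $k_0^{2-2\alpha}/(\alpha-1)$. There are $\log_2k_0$ blocks, so we can take $k_0$ of order $k/\log^3k$. ∎

**Corollary 4.3.** Given $\varrho$, the map $z\mapsto f(\varrho z)/\varrho$ is a threshold autoencoder with normalized thresholds $t_j/\varrho$. Let $k_\varrho$, $\tau_\varrho$ and $D_\varrho$ be its sparsity, its threshold energy on $\mathbb R^d$, and its distortion.

The law of the radius is atomless. So for almost every $\varrho$ there is a $\delta>0$ such that $[(1+\delta)\varrho,\infty)$ has positive probability. For any $\varrho'$ in this interval,
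$$k_\varrho\le2k_{\varrho'},\qquad \tau_\varrho\le C_\delta\,k_{\varrho'},\qquad C_\delta=\sup_{t>0}\frac{t^2\,\bar\Phi(t)}{\bar\Phi(t/(1+\delta))}<\infty .$$
The first inequality holds because a nonconstant gate with $b_j>0$ fires more often at larger scales, and one with $b_j\le0$ always fires with probability at least $1/2$. The second holds term by term.

Averaging over $\varrho'$ shows that $k_\varrho$ and $\tau_\varrho$ are $o(d)$. Inequalities (2) and (4), with $\sigma=1$ and $G=\mathbb R^d$, then give $\liminf_dD_\varrho\ge1$. By Fatou's lemma,
$$\liminf_{d\to\infty}\tfrac1d\,\mathbb E\|x-f(x)\|^2=\liminf_{d\to\infty}\mathbb E[\varrho^2D_\varrho]\ge\mathbb E\varrho^2 .$$
Since $\mathbb E\|x\|^2=d\,\mathbb E\varrho^2$, the claim follows. ∎
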